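\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\title{\bf Tight Sensitivities In Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sensitivity of a point is the largest share that it can take of the sum of squared distances from a set of $n$ points in $\R^d$ to a $k$-dimensional subspace. Sensitivities drive many coreset constructions for $k$-SVD and $k$-PCA. Maalouf, Statman and Feldman compute the sensitivity of \emph{one} point up to an \emph{additive} error, by a sequence of $d\times d$ eigendecompositions whose guaranteed convergence rate depends on the conditioning of the data.

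We compute the sensitivities of \emph{all} the points up to a \emph{multiplicative} factor $1+\eps$, for affine and non-affine subspaces, with no dependence on conditioning. A deterministic algorithm uses one SVD and $O(d\log^2(2/\eps)+\log^3(2/\eps))$ further operations per point. A randomized algorithm takes $\tilde O((\nnz+n)/\eps^2+d(k+1)^3/\eps^4)$ time in total, where $\nnz$ is the number of non-zero input coordinates.

We also give a closed formula that bounds every sensitivity from above and exceeds it by a factor of at most $5/4$. It follows that the largest possible total sensitivity is exactly $k+1$ for non-affine and $k+2$ for affine $k$-subspaces.
\end{abstract}

\section{Introduction}
\paragraph{Motivation.}
Fitting a low-dimensional subspace to data is a basic step in statistics and machine learning. The input is a set $P$ of $n$ points in $\R^d$ with weights $w$, and an integer $0\le k\le d-1$. The goal is to minimize the \emph{cost}
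\[
\sum_{q\in P}w(q)\dist^2(q,S).
\]
In $k$-SVD, $S$ ranges over the $k$-dimensional linear (non-affine) subspaces. In $k$-PCA it ranges over the affine ones. This paper asks how quickly we can determine the influence of each point on this cost.

\subsection{Coresets}
An \emph{$\eps$-coreset} is a reweighted subset of $P$ that preserves the cost of every $S$ up to a factor $1\pm\eps$. It can replace the input in constrained, streaming and distributed versions of the problem. For $k$-SVD, coresets of size $O(k/\eps^2)$ can be built deterministically~\cite{CEMMP}, and sampling gives size $O(k\log k/\eps^2)$~\cite{CEMMP,CMM}.

\subsection{Coreset constructions}
\paragraph{Sensitivity sampling.}
A general construction~\cite{LS,BFL} samples each point in proportion to an upper bound on its \emph{sensitivity}
\begin{equation}\label{eq:sens}
s(p)=\sup_S\frac{w(p)\dist^2(p,S)}{\sum_{q\in P}w(q)\dist^2(q,S)} .
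\end{equation}
The supremum is over the subspaces of positive cost in the chosen family. The sample size in this framework is near-linear in the sum of the bounds, so loose bounds make it larger. Some applications need estimates from both sides. An example is the decoder for corrupted coresets in~\cite{PSS}, which repeatedly deletes a point of approximately maximal sensitivity.

\paragraph{Sensitivity bounds.}
For non-affine subspaces with $k=d-1$, the sensitivities are the leverage scores. One SVD gives them exactly, and random projections approximate them in input-sparsity time~\cite{SS,DMMW,CW13}. For affine subspaces with $k=0$, an exact formula appears in~\cite{TBA}.

For general $k$, the fast methods that we know of give upper bounds only. Varadarajan and Xiao~\cite{VX} project the points on an optimal subspace and obtain bounds that sum to $O(k)$; see~\cite{LMW} for a recent variant. Woodruff and Yasuda~\cite[Lemma~2.7]{WY} show that the non-affine sensitivity is at most $48$ times the ridge leverage score of~\cite{CMM}, and these scores sum to at most $2k$. Neither bound is within a constant factor of $s(p)$. For example, each vector of the standard basis of $\R^d$ has sensitivity $1/(d-k)$. Its ridge leverage score is $k/d$, and the projection bound is at least $1$ for $k$ of the vectors if a coordinate subspace is used.

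The closest work to ours is by Maalouf, Statman and Feldman~\cite{MSF}. For a given point, their main result (Theorem~5.1 of the arXiv version) returns a number between the affine sensitivity $s(p)$ and $s(p)+161\eps$. To our knowledge it is still the best result on computing these sensitivities to arbitrary accuracy. It lifts the input to a distant hyperplane in $\R^{d+1}$ and runs the trace-ratio iteration of~\cite{ZLN}. Each step is an eigendecomposition, and each point needs its own run. The proven contraction per step is $1-\gamma$, where $\gamma$ is the ratio between the sums of the $d-k$ smallest and the $d-k$ largest eigenvalues of the lifted Gram matrix. The lifting forces $\gamma=O(\eps^4)$, although the iteration may converge faster than this guarantee. Moreover, the error is additive, so $\eps=O(k/n)$ is needed to keep the sum of the bounds $O(k)$.

\subsection{Our contribution}
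Theorem~\ref{thm:main} gives the following, for every $k$ and for both families of subspaces.
\begin{enumerate}[(i)]
\item All $n$ sensitivities up to a factor $1+\eps$, from one SVD and $O(nd\log^2(2/\eps)+n\log^3(2/\eps))$ further operations. No assumption on rank, spectral gaps or conditioning is made.
\item The same guarantee in randomized input-sparsity time. The leading term $\tilde O(\nnz/\eps^2)$ matches, up to logarithmic factors, the standard bound for the special case of leverage scores.
\item A closed formula $\hat s$ with $s(p)\le\hat s(p)\le\frac54s(p)$ for every point. The factor $5/4$ is sharp for this formula.
\item The exact worst-case total sensitivity: $k+1$ for $k$-SVD and $k+2$ for $k$-PCA.
\end{enumerate}
These results concern the sensitivities themselves. They do not lower the worst-case coreset sizes quoted above.

The main observation is that the constraint $\dim S=k$ can be removed by a single Lagrange multiplier, the $(k+1)$th eigenvalue of the Gram matrix, which is \emph{the same for all the points} (Lemma~\ref{lem:mult}). We also replace the approximate lifting of~\cite{MSF} by an exact identity (Lemma~\ref{lem:affine}).

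Several tools are borrowed. Turning a trace ratio into a root-finding problem is standard~\cite{ZLN}. The formula in Algorithm~\ref{alg:eval} is a Coulson-type integral~\cite{Coulson} of a perturbation determinant, discretized by the trapezoidal rule~\cite{TW}; see~\cite{BCKS} for rational approximation in low-rank updates of matrix functions. Estimating many quadratic forms by one random projection follows~\cite{SS,DMMW}.

\section{Preliminaries}
\paragraph{Notations.}
The input is $P=\{p_1,\dots,p_n\}\subset\R^d$ with positive weights $w$; points of weight zero may be discarded. Let $W=\sum_pw(p)$ and $\bar p=\sum_pw(p)p/W$. We write $s_{\rm lin}$ and $s_{\rm aff}$ for~\eqref{eq:sens} over the non-affine and the affine $k$-subspaces. An empty supremum is $0$.

The set $\QQ$ consists of the orthogonal projections of rank $d-k$ in $\R^d$. For $x\in\R$ let $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. For a symmetric matrix $K$ with eigenvalues $\mu_j$, let $\tr K_-=\sum_j(\mu_j)_-$. The pseudoinverse of $M$ is $M^+$.

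Running times count operations on real numbers, including $\sqrt{\cdot}$, $\exp$, $\ln$ and Gaussian samples. As in~\cite{MSF}, the thin SVD is a primitive. We charge $O(nd\min(n,d))$ for it on an $n\times d$ matrix.

\begin{definition}[Multiplicative approximation]
A number $\tilde s$ is a \emph{$(1+\eps)$-approximation} of $s\ge0$ if $s\le\tilde s\le(1+\eps)s$.
\end{definition}

We use three textbook facts.
\begin{itemize}
\item \emph{Ky Fan's principle.} For symmetric $K$, $\min_{Q\in\QQ}\tr(QK)$ is the sum of the $d-k$ smallest eigenvalues of $K$. Also $\min_{0\preceq Q\preceq I}\tr(QK)=-\tr K_-$, attained by the projection on the negative eigenspaces.
\item \emph{Interlacing.} If $H$ and $H-aa^T$ have eigenvalues $h_1\ge h_2\ge\cdots$ and $\mu_1\ge\mu_2\ge\cdots$, then $h_1\ge\mu_1\ge h_2\ge\mu_2\ge\cdots$.
\item \emph{Gaussian estimates.} Let $G\in\R^{d\times r}$ have independent $N(0,1/r)$ entries and let $\eta\in(0,1)$. For fixed $x$, $\norm{G^Tx}^2\in(1\pm\eta)\norm x^2$ with probability at least $1-2e^{-r\eta^2/8}$.
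\end{itemize}
The randomized algorithm also uses a projection-cost preserving sketch.

\begin{theorem}[{\cite[Theorem 12]{CEMMP}; see also \cite[Theorem 2 and Corollary 7]{MM}}]\label{thm:sketch}
Let $A\in\R^{n\times d}$ and $\eta\in(0,1)$. Let $\Pi$ be a CountSketch with $O((k+1)^2/\eta^2)$ rows followed by a normalized Gaussian matrix with $O((k+1)/\eta^2)$ rows, where both constants are sufficiently large. With probability at least $0.95$,
\[
\norm{\Pi AQ}_F^2\in(1\pm\eta)\norm{AQ}_F^2\qquad\text{for every }Q\in\QQ.
\]
\end{theorem}
A CountSketch has one non-zero entry per column. Hence, if $A$ is given as $A_0-xy^T$, then $\Pi A$ can be computed in $O(\nnz(A_0)+n+d(k+1)^3/\eta^4)$ time.

\section{Sensitivity of Non-affine $k$-subspaces}
For a positive semidefinite $M\in\R^{d\times d}$ and $a\in\R^d$, define
\[
s_M(a)=\sup_{Q\in\QQ,\ \tr(QM)>0}\frac{a^TQa}{\tr(QM)} .
\]
Let $A$ have rows $a_i=\sqrt{w(p_i)}\,p_i$ and let $M=A^TA$. Identifying a subspace with the projection on its orthogonal complement gives $s_{\rm lin}(p_i)=s_M(a_i)$.

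Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$, with orthonormal eigenvectors $v_1,\dots,v_d$, and put
\begin{equation}\label{eq:data}
\Delta=\sum_{j>k}\lambda_j,\qquad h_j=\lambda_j-\lambda_{k+1},\qquad b_j=\ip{a}{v_j}^2 .
\end{equation}
Thus $\Delta$ is the optimal cost and $h_j\ge-\lambda_{k+1}\ge-\Delta$. Only $b$ depends on the point.

\subsection{Removing the dimension constraint}
We shall modify $h$ and $b$, so the next definitions are for arbitrary $\Delta>0$, $h\in\R^m$ and $b\in[0,\infty)^m$. With $H=\diag(h)$ and $a=(\sqrt{b_j})_j$, let
\begin{align}
E_h(Q)&=\tr(QH)+\tr H_-=\sum_{h_j>0}h_jQ_{jj}+\sum_{h_j<0}|h_j|(1-Q_{jj}),\label{eq:E}\\
\sigma(h,b)&=\max_{0\preceq Q\preceq I}\frac{a^TQa}{\Delta+E_h(Q)},\notag\\
\Phi(h,b)&=\max_{0\preceq Q\preceq I}\big(a^TQa-E_h(Q)\big)=\tr(H-aa^T)_--\tr H_-.\label{eq:Phi}
\end{align}
The last equality is Ky Fan's principle. We set $\sigma=0$ when $m=0$. Since $E_h(Q)\ge0$, for every $\theta>0$ we have
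\begin{equation}\label{eq:root}
\sigma(h,b)\le1/\theta\iff\Phi(h,\theta b)\le\Delta .
\end{equation}

\begin{observation}\label{obs}
The function $\sigma$ is homogeneous of degree one in $b$, and is unchanged if $\Delta,h,b$ are all scaled by the same positive factor. Moreover:
\begin{enumerate}[(i)]
\item $\sigma$ is unchanged by deleting a coordinate with $b_j=0$, or by merging coordinates with equal $h_j$ and adding their $b_j$.
\item Suppose that $h_jh'_j\ge0$ and $|h_j|\le|h'_j|$ for every $j$. Then $\sigma(h',b)\le\sigma(h,b)$. If also $\norm{h'-h}_1\le\eta\Delta$, or $|h'_j|\le(1+\eta)|h_j|$ for every $j$, then $\sigma(h,b)\le(1+\eta)\sigma(h',b)$.
\end{enumerate}
\end{observation}
Indeed, (i) holds for $\Phi$ by the last expression in~\eqref{eq:Phi}, after a rotation inside an eigenspace of $H$. It passes to $\sigma$ by~\eqref{eq:root}. Claim (ii) follows from~\eqref{eq:E}, since $0\le Q_{jj}\le1$.

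\begin{lemma}\label{lem:mult}
Let $\Delta,h,b$ be as in~\eqref{eq:data}.
\begin{enumerate}[(i)]
\item If $\Delta=0$ and $a\in\range(M)$, then $s_M(a)=a^TM^+a$.
\item If $\Delta>0$, then $s_M(a)=\sigma(h,b)$ for every $a\in\R^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Claim (i).} We may assume $a\ne0$. The upper bound follows from $aa^T\preceq(a^TM^+a)M$. Let $y\in\range(M)$ be a unit vector. Since $M$ has rank at most $k\le d-1$, there is a $k$-subspace $S$ with $\range(M)\cap y^\perp\subseteq S\subseteq y^\perp$. The projection $Q_y\in\QQ$ on $S^\perp$ agrees with $yy^T$ on $\range(M)$. It gives the ratio $\ip ay^2/y^TMy$, which equals $a^TM^+a$ when $y$ is parallel to $M^+a$.

\textbf{Claim (ii).} Work in the basis $v_j$, with signs chosen so that $a=(\sqrt{b_j})_j$. Fix $\theta>0$, and let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $H-\theta aa^T$. Since $h_{k+1}=0$, interlacing gives $\mu_k\ge0\ge\mu_{k+1}$, regardless of $a$ and $\theta$. Hence $\Phi(h,\theta b)=\sum_{j>k}(h_j-\mu_j)$, and
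\[
\min_{Q\in\QQ}\tr\big(Q(M-\theta aa^T)\big)=\sum_{j>k}(\mu_j+\lambda_{k+1})=\Delta-\Phi(h,\theta b).
\]
The left side is non-negative if and only if $s_M(a)\le1/\theta$. The claim follows from~\eqref{eq:root}.
\end{proof}

\subsection{A closed formula}
\begin{lemma}\label{lem:closed}
Suppose that $h_j\ge-\rho\Delta$ for every $j$, where $\rho\in(0,1]$, and let $\hat\sigma=\sum_jb_j/(\Delta+(h_j)_+)$. Then
\[
\sigma(h,b)\le\hat\sigma\le\Big(1+\frac{\rho}{(1+\sqrt\rho)^2}\Big)\sigma(h,b)\le\frac54\,\sigma(h,b).
\]
\end{lemma}
\begin{proof}
Scale so that $\Delta=1$. Let $0\preceq Q\preceq I$ with $a^TQa>0$, and let $y=Qa/\sqrt{a^TQa}$. By Cauchy--Schwarz $yy^T\preceq Q$, so $\norm y\le1$ and $y_j^2\le Q_{jj}$. Therefore
\[
a^TQa=\ip ay^2\le\hat\sigma\sum_j\big(1+(h_j)_+\big)y_j^2\le\hat\sigma\,\big(1+E_h(Q)\big),
\]
which is the first inequality.

For the second, replace every $h_j\le0$ by $-\rho$, and merge these coordinates into one coordinate, of index $0$ and weight $b_0\ge0$. By Observation~\ref{obs}, this does not increase $\sigma$. It does not change $\hat\sigma$. The sums below are over the indices with $h_j>0$. Put $x_j=1/(1+h_j)$ and $\alpha=\sum b_jx_j$, so that $\hat\sigma=b_0+\alpha$. If $\alpha=0$, then $Q=e_0e_0^T$ gives $\sigma\ge\hat\sigma$. Otherwise let $x=\sum b_jx_j^2/\alpha\in(0,1)$. We test two matrices.

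First take $Q=yy^T$, where $y$ is the unit vector parallel to $(H+(1+\rho)I)^{-1}a$. Then $1+E_h(Q)=y^T(H+(1+\rho)I)y$. By Jensen's inequality,
\begin{equation}\label{eq:test1}
\sigma\ge a^T(H+(1+\rho)I)^{-1}a=b_0+\sum\frac{b_jx_j}{1+\rho x_j}\ge b_0+\frac{\alpha}{1+\rho x}.
\end{equation}
Next take $Q=e_0e_0^T+yy^T$, where $y_0=0$ and $y_j=x_j\sqrt{b_j/(\alpha x)}$ otherwise. Then $\norm y=1$, $a^TQa=b_0+\alpha/x$ and $1+E_h(Q)=1/x$. Hence
\begin{equation}\label{eq:test2}
\sigma\ge xb_0+\alpha .
\end{equation}
Adding $(1-x)(1+\rho x)$ times~\eqref{eq:test1} to $\rho x$ times~\eqref{eq:test2} gives
\[
\big(1-x+\rho x+\rho x(1-x)\big)\,\sigma\ge(1-x+\rho x)\,\hat\sigma .
\]
Thus $\hat\sigma/\sigma\le1+\big(\frac1{\rho x}+\frac1{1-x}\big)^{-1}$. Finally, $\frac1{\rho x}+\frac1{1-x}\ge(1+\rho^{-1/2})^2\ge4$ by Cauchy--Schwarz.
\end{proof}

\subsection{Arbitrary precision}
The next lemma shows that large eigenvalues contribute almost additively. This removes the condition number from our running times.

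\begin{lemma}\label{lem:peel}
Suppose that $h_j\ge-\Delta$ for every $j$, and let $\eta>0$. Put $J=\{j:h_j>3\Delta/\eta\}$ and $\beta=\sum_{j\in J}b_j/h_j$. Let $(h',b')$ be $(h,b)$ without the coordinates in $J$. Then
\[
\sigma(h,b)\le\sigma(h',b')+\beta\le(1+\eta)\sigma(h,b).
\]
\end{lemma}
\begin{proof}
Assume $b\neq0$, and write $\sigma=\sigma(h,b)>0$ and $\sigma'=\sigma(h',b')$. Split $a=(u,v)$ and $H=H'\oplus H_J$, where $v$ is indexed by $J$. Let $0\preceq Q\preceq I$ have diagonal blocks $Q'$ and $Q_J$. The triangle inequality for the seminorm $\sqrt{x^TQx}$, followed by two applications of Cauchy--Schwarz, gives
\begin{align*}
\sqrt{a^TQa}\le\sqrt{u^TQ'u}+\sum_{j\in J}\sqrt{b_jQ_{jj}}
&\le\sqrt{\sigma'(\Delta+E_{h'}(Q'))}+\sqrt{\beta\tr(Q_JH_J)}\\
&\le\sqrt{(\sigma'+\beta)(\Delta+E_h(Q))}.
\end{align*}
This proves the first inequality.

For the second, let $\theta=1/\sigma$ and $K=H-\theta aa^T$. Sort the $h_j$ and the eigenvalues $\mu_j$ of $K$ in decreasing order. The terms $(\mu_j)_--(h_j)_-$ are non-negative, and their sum is at most $\Delta$ by~\eqref{eq:root}. So $\mu_j\ge-2\Delta$ for every $j$, and $K+3\Delta I\succ0$. Positivity of its $J$-block implies $\theta\beta'<1$, where
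\[
\beta'=v^T(H_J+3\Delta I)^{-1}v\ge\beta/(1+\eta).
\]
Let $\theta'=\theta/(1-\theta\beta')$ and $K'=H'-\theta'uu^T$. Consider the injective linear map
\[
y\mapsto\tilde y=\big(y,\ \theta'\ip uy(H_J+3\Delta I)^{-1}v\big).
\]
Since $1+\theta'\beta'=\theta'/\theta$, we have $\theta'^2\beta'-\theta(1+\theta'\beta')^2=-\theta'$. Hence
\[
\tilde y^T(K+3\Delta I)\tilde y=y^T(K'+3\Delta I)y .
\]
Both sides are non-negative and $\norm{\tilde y}\ge\norm y$. By the Courant--Fischer theorem, the $i$th smallest eigenvalue of $K$ is at most the $i$th smallest eigenvalue of $K'$. Thus $\tr K'_-\le\tr K_-$. As $\tr H'_-=\tr H_-$, we obtain $\Phi(h',\theta'b')\le\Delta$. By~\eqref{eq:root}, $\sigma'\le1/\theta'=\sigma-\beta'$. Therefore $\sigma'+\beta\le(1+\eta)(\sigma'+\beta')\le(1+\eta)\sigma$.
\end{proof}

\begin{alg}[$\textsc{Evaluate}(h,b,\Delta,\eps)$; see Lemma~\ref{lem:eval}]\label{alg:eval}\ \\
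\textbf{Input:} $\Delta>0$, $h\in[-\Delta,\infty)^m$, $b\in[0,\infty)^m$ and $\eps\in(0,1)$.\\
\textbf{Output:} A $(1+\eps)$-approximation of $\sigma(h,b)$.
\begin{enumerate}[1.]
\item Set $\eta:=\eps/8$, $h:=h/\Delta$ and $b:=b/\Delta$.
\item Set $\beta:=\sum_{h_j>3/\eta}b_j/h_j$, and delete the coordinates that appear in this sum.
\item Set $c:=\sum_jb_j/(1+(h_j)_+)$. If $c=0$, return $\beta$. Otherwise set $b:=b/c$.
\item Set $\xi:=\eta^2/100$, $\kappa:=\pi^2/\ln(1/\xi)$ and $N:=\lceil2\ln(1/\xi)/\kappa\rceil$. For every integer $|l|\le N$, compute $t_l:=e^{l\kappa}$ and $g_l:=\sum_jb_j/(h_j-\ii t_l)$, where $\ii^2=-1$. Define
\[
F(\theta):=\frac\theta2\sum_jb_j+\frac\kappa\pi\sum_{|l|\le N}t_l\ln|1-\theta g_l| .
\]
\item Set $\theta_0:=1$ and $\theta_1:=2$. While $\theta_1-\theta_0>\eta$, take their midpoint $\theta$, and set $\theta_0:=\theta$ if $F(\theta)\le1$ and $\theta_1:=\theta$ otherwise.
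\item Return $\beta+(1+\eta)c/\theta_0$.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:eval}
Algorithm~\ref{alg:eval} returns a $(1+\eps)$-approximation of $\sigma(h,b)$ in $O(m\log^2(2/\eps)+\log^3(2/\eps))$ time.
\end{lemma}
\begin{proof}
We have $N=O(\log^2(2/\eps))$. Step 4 takes $O(mN)$ time, and each of the $O(\log(2/\eps))$ evaluations of $F$ takes $O(N)$ time. For correctness, let $(h,b)$ be the vectors after Step 3, with $\Delta=1$, and let $\varphi(\theta)=\Phi(h,\theta b)$.

\textbf{Approximating the sign function.} For $x\ne0$, let
\[
r(x)=\frac{2\kappa}\pi\sum_{|l|\le N}\frac{t_lx}{x^2+t_l^2}=\sign(x)\,\frac\kappa\pi\sum_{|l|\le N}\sech(l\kappa-\ln|x|).
\]
The Fourier transform of $\sech$ is $\omega\mapsto\pi\sech(\pi\omega/2)$. By Poisson summation, for every real $u$,
\[
\Big|\frac\kappa\pi\sum_{l\in\mathbb Z}\sech(l\kappa-u)-1\Big|\le2\sum_{j\ge1}\sech(\pi^2j/\kappa)\le\frac{4\xi}{1-\xi}\le8\xi .
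\]
If $|u|\le\ln(1/\xi)$, the terms with $|l|>N$ contribute at most $\frac4{\pi\xi}\int_{N\kappa}^\infty e^{-t}dt\le2\xi$. Hence $|r(x)-\sign x|\le10\xi$ for $\xi\le|x|\le1/\xi$. As all the terms are positive, we also have $|r(x)-\sign x|\le1$ for every $x\neq0$.

\textbf{Approximating $\varphi$.} Fix $\theta\in[1,2]$. Sort the $h_j$ and the eigenvalues $\mu_j$ of $K=H-\theta aa^T$ in decreasing order. By interlacing, the intervals $(\mu_j,h_j)$ are disjoint. Their union $\Omega$ has length
\[
\tr H-\tr K=\theta\sum_jb_j\le2(1+3/\eta)\le8/\eta ,
\]
where we used the normalization of Step 3. In particular $\Omega\subseteq[-9/\eta,3/\eta]\subseteq[-1/\xi,1/\xi]$. By~\eqref{eq:Phi}, $\varphi(\theta)$ is the length of the negative part of $\Omega$, that is, $\varphi(\theta)=\frac12\int_\Omega(1-\sign x)\,dx$. The matrix determinant lemma gives
\[
\int_\Omega\frac{x\,dx}{x^2+t_l^2}=\frac12\sum_j\ln\frac{h_j^2+t_l^2}{\mu_j^2+t_l^2}
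=-\ln\Big|\frac{\det(K-\ii t_lI)}{\det(H-\ii t_lI)}\Big|=-\ln|1-\theta g_l| .
\]
So $F(\theta)=\frac12\int_\Omega(1-r(x))\,dx$, and
\[
|F(\theta)-\varphi(\theta)|\le\tfrac12\,(2\xi+10\xi\cdot8/\eta)\le\eta .
\]

\textbf{The bisection.} Let $\theta^*=1/\sigma(h,b)$. Lemma~\ref{lem:closed} gives $\theta^*\in[1,5/4]$. The function $\varphi$ is convex by~\eqref{eq:Phi}, $\varphi(0)=0$, and $\varphi(\theta^*)=1$ by~\eqref{eq:root} and continuity. Thus $\varphi(\theta)\le\theta/\theta^*$ for $\theta\le\theta^*$, and $\varphi(\theta)\ge\theta/\theta^*$ for $\theta\ge\theta^*$. It follows that Step 5 maintains $\theta_0\le(1+\eta)\theta^*$ and $\theta_1\ge(1-\eta)\theta^*$. When it stops,
\[
(1-2\eta)\theta^*\le\theta_0\le(1+\eta)\theta^* .
\]
By Lemma~\ref{lem:peel}, $\beta+c/\theta^*$ is a $(1+\eta)$-approximation of the value of $\sigma$ on the original input. The output is therefore at least this value, and exceeds it by a factor of at most $(1+\eta)^2/(1-2\eta)\le1+8\eta$.
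\end{proof}

\subsection{Input-sparsity time}
Computing the vector $b$ of every row is too slow for sparse data. The next lemma shows that it suffices to preserve some smooth averages of $b$.

\begin{lemma}\label{lem:compare}
Let $h\in\R^m$ have no zero coordinate, and let $b,b'\in[0,\infty)^m$. Suppose that for every $x\ge0$ and for each of the two signs,
\begin{equation}\label{eq:order}
\sum_{j:\ \pm h_j>0}\frac{b'_j-b_j}{|h_j|+x}\ge0 .
\end{equation}
Then $\sigma(h,b)\le\sigma(h,b')$.
\end{lemma}
\begin{proof}
The hypothesis is invariant under a common scaling of $b$ and $b'$. By~\eqref{eq:root}, it suffices to prove $\Phi(h,b)\le\Phi(h,b')$. Delete the coordinates with $b_j=b'_j=0$. Let $b(t)=(1-t)b+tb'$, $a(t)=(\sqrt{b_j(t)})_j$ and $f(t)=\Phi(h,b(t))$. Then $f$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. It remains to show that $f'(t)\ge0$ wherever the derivative exists.

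Fix such a $t\in(0,1)$ and let $a=a(t)$. Let $(\mu_i,y_i)$ be orthonormal eigenpairs of $H-aa^T$. The matrix $Q=\sum_{\mu_i<0}y_iy_i^T$ attains the maximum in~\eqref{eq:Phi}. With this $Q$ fixed, the function $u\mapsto a(u)^TQa(u)-E_h(Q)$ touches $f$ from below at $t$. Hence
\[
f'(t)=\sum_j(b'_j-b_j)\frac{(Qa)_j}{a_j}.
\]
The eigenvector equation is $(h_j-\mu_i)(y_i)_j=a_j\ip a{y_i}$. We substitute it into $Qa=\sum_{\mu_i<0}\ip a{y_i}y_i$ when $h_j>0$, and into $Qa=a-\sum_{\mu_i\ge0}\ip a{y_i}y_i$ when $h_j<0$. This gives
\[
\frac{(Qa)_j}{a_j}=\sum_{\mu_i<0}\frac{\ip a{y_i}^2}{|h_j|+|\mu_i|}\quad(h_j>0),\qquad
\frac{(Qa)_j}{a_j}=1+\sum_{\mu_i\ge0}\frac{\ip a{y_i}^2}{|h_j|+\mu_i}\quad(h_j<0).
\]
So $f'(t)$ is a non-negative combination of sums of the form~\eqref{eq:order}, plus $\sum_{h_j<0}(b'_j-b_j)$. The last sum is also non-negative, as we see by multiplying~\eqref{eq:order} by $x$ and letting $x\to\infty$.
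\end{proof}

We estimate $b$ on a hierarchy of intervals, using lower accuracy on shorter intervals. Given $\delta>0$, a \emph{band} is an interval $\pm[c,2c)$, where $c=2^u\delta$ for an integer $u\ge0$. Its \emph{cells of level $\ell$} are its $2^\ell$ equal half-open subintervals. The cells of levels $0,\dots,L$ form a binary tree, whose level-$L$ cells are its \emph{leaves}.

For a matrix $B\in\R^{d\times d}$, to \emph{estimate $\norm{Ba_i}^2$ with accuracy $\zeta$} means the following. Draw a Gaussian matrix $G$ as in Section~2, with $\lceil C\zeta^{-2}\ln(nd/\eta)\rceil$ columns, where $C$ is a sufficiently large constant and $\eta$ is set below. Then compute the squared norms of the rows of $A(B^TG)$.

\begin{alg}[$\textsc{Sparse-Sensitivities}(A,k,\eps)$; see Lemma~\ref{lem:sparse}]\label{alg:sparse}\ \\
\textbf{Input:} $A=A_0-xy^T\in\R^{n\times d}$ with rows $a_i$, $k\in\{0,\dots,d-1\}$ and $\eps\in(0,1)$.\\
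\textbf{Output:} A $(1+\eps)$-approximation of $s_{A^TA}(a_i)$ for every $i$.
\begin{enumerate}[1.]
\item Set $\eta:=\eps/100$. Compute $\Pi A$ as in Theorem~\ref{thm:sketch}, and its thin SVD. Let $v_j,\Delta,h_j$ be as in~\eqref{eq:data} for $\tilde M:=(\Pi A)^T\Pi A$.
\item If $\Delta=0$, let $z_i$ estimate $\norm{(\tilde M^+)^{1/2}a_i}^2$ with accuracy $\eta$, and go to Step 7.
\item Set $J:=\{j:h_j>3\Delta/\eta\}$. Let $\tilde\beta_i$ estimate $\norm{\sum_{j\in J}h_j^{-1/2}v_jv_j^Ta_i}^2$ with accuracy $\eta$.
\item Set $\delta:=\eta\Delta/d$ and $L:=\lceil\log_2(1/\eta)\rceil$, and use the bands with $c\le3\Delta/\eta$. Replace each $h_j\in[0,\delta)$ by $\delta$, and each $h_j\in(-\delta,0)$ by $-\delta$. For a cell $I$, let $V_I$ be the projection on the span of $\{v_j:j\notin J,\ h_j\in I\}$.
\item For every cell $I$ of level $\ell\le L$, let $\tilde b_{i,I}$ estimate $b_{i,I}:=\norm{V_Ia_i}^2$ with accuracy $\eta_\ell:=2^{2\ell/3}\eta$.
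\item For every $i$, give each band $I$ the mass $\tilde b_{i,I}$. Going down its tree, split the mass of each cell between its two children in proportion to their estimates, with $0/0=0$. Let $b'_i$ list the masses of all the leaves, and let $h'$ list their endpoints nearest to zero. Set $z_i:=\tilde\beta_i+\textsc{Evaluate}(h',b'_i,\Delta,\eta)$.
\item Return $z_i/(1-20\eta)$ for every $i$.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:sparse}
With probability at least $0.9$, Algorithm~\ref{alg:sparse} returns a $(1+\eps)$-approximation of $s_{A^TA}(a_i)$ for all $i$ simultaneously. Its running time is
\[
O\Big(\Big(\frac{\nnz(A_0)+n}{\eps^2}+\frac{d(k+1)^3}{\eps^4}\Big)\log^2\frac{2nd}\eps\Big).
\]
\end{lemma}
\begin{proof}
There are $O(\log(d/\eta))$ bands, each with $O(1/\eta)$ cells, and $\eta_\ell\le(4\eta)^{1/3}<1/2$. By a union bound, with probability at least $0.9$ the sketch succeeds and every estimate is within its stated relative accuracy. Assume this event. Fix a row $a=a_i$, omit the index $i$, and let $M=A^TA$. Theorem~\ref{thm:sketch} gives
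\begin{equation}\label{eq:sk}
s_M(a)/(1+\eta)\le s_{\tilde M}(a)\le s_M(a)/(1-\eta).
\end{equation}

\textbf{The case $\Delta=0$.} The optimal cost for $M$ is then zero as well. Clearly $\range(\tilde M)\subseteq\range(M)$. For a unit $y\in\range(M)$, the projection $Q_y$ from the proof of Lemma~\ref{lem:mult} gives $y^T\tilde My\ge(1-\eta)y^TMy>0$. So the two ranges coincide, and $z\in(1\pm\eta)s_{\tilde M}(a)$ by Lemma~\ref{lem:mult}(i). Together with~\eqref{eq:sk}, this implies~\eqref{eq:final} below. From now on let $\Delta>0$.

\textbf{Rounding.} Let $\beta$ be the quantity estimated in Step 3, and let $b^*$ list the true masses $b_I$ of the leaves. Starting from Lemma~\ref{lem:mult}(ii), we perform three operations: remove $J$ and add $\beta$; move the small $h_j$ to $\pm\delta$; and round each $h_j$ toward zero within its leaf, merging equal values. The second changes $h$ by at most $\eta\Delta$ in $\ell_1$-norm. The third divides each $|h_j|$ by at most $1+\eta$. By Lemma~\ref{lem:peel} and Observation~\ref{obs},
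\begin{equation}\label{eq:round}
s_{\tilde M}(a)/(1+\eta)\le\beta+\sigma(h',b^*)\le(1+\eta)^2s_{\tilde M}(a).
\end{equation}

\textbf{Estimation.} A cell of true mass zero has estimate zero and receives no mass. Fix a band $\pm[c,2c)$ of positive mass, and a number $t\ge0$. For a leaf $I$ of this band let $f(I)=1/(|h'_I|+t)$, and let $f_0=1/(c+t)$. Then $f\ge f_0/2$. On two leaves below a common cell of level $\ell-1$, the values of $f$ differ by at most $2^{1-\ell}f_0$.

Consider two random walks from the root to a leaf. One chooses each child in proportion to the true masses and ends at $X$. The other uses the estimates and ends at $X'$. If a child of level $\ell$ has probability $q$ in the first walk, then its probability in the second differs from $q$ by at most $2\eta_\ell q(1-q)/(1-\eta_\ell)\le\eta_\ell$. So the walks can be coupled to separate for the first time at level $\ell$ with probability at most $\eta_\ell$. Hence
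\[
|\mathbb Ef(X')-\mathbb Ef(X)|\le\sum_{\ell\ge1}\eta_\ell2^{1-\ell}f_0=2\eta f_0\sum_{\ell\ge1}2^{-\ell/3}\le8\eta f_0\le16\eta\,\mathbb Ef(X).
\]
The total mass of the band is correct up to a factor $1\pm\eta$. Thus $\sum_Ib'_If(I)\in(1\pm18\eta)\sum_Ib^*_If(I)$, where $I$ ranges over its leaves. This holds for all $t\ge0$ at once. Sum over the bands of each sign, and use Lemma~\ref{lem:compare} to compare $b'$ with $(1-18\eta)b^*$ and with $(1+18\eta)b^*$. We obtain
\[
\sigma(h',b')\in(1\pm18\eta)\,\sigma(h',b^*).
\]
Leaves that contain no $h_j$ have mass zero and may be omitted. The others satisfy $h'_I\ge-\Delta$, so Lemma~\ref{lem:eval} applies. With~\eqref{eq:sk} and~\eqref{eq:round}, we find that $z$ lies between $\frac{1-18\eta}{(1+\eta)^2}s_M(a)$ and $\frac{(1+\eta)^3(1+18\eta)}{1-\eta}s_M(a)$. As $\eta\le1/100$,
\begin{equation}\label{eq:final}
(1-20\eta)s_M(a)\le z\le(1+23\eta)s_M(a).
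\end{equation}
Correctness follows, since $(1+23\eta)/(1-20\eta)\le1+\eps$.

\textbf{Running time.} The key bound is
\[
\sum_{\ell\le L}2^\ell\eta_\ell^{-2}=\eta^{-2}\sum_{\ell\le L}2^{-\ell/3}=O(\eta^{-2}).
\]
Hence all the Gaussian matrices together have at most $\nu=O(\eta^{-2}\log^2(nd/\eta))$ columns. Step 1 takes $O(\nnz(A_0)+n+d(k+1)^3/\eta^4)$ time. The rank of $\tilde M$ is at most $m_0=O((k+1)/\eta^2)$. Its kernel corresponds to a single value of $h_j$, and we project on the kernel by subtracting the projection on the range. So each matrix in Steps 2--5 can be applied to a vector in $O(dm_0)$ time, for a total of $O(dm_0\nu)$. Multiplying the results by $A_0-xy^T$ takes $O((\nnz(A_0)+n+d)\nu)$ time. Finally, there are $O(\eta^{-1}\log(d/\eta))$ leaves, so Step 6 takes $O(\eta^{-2}\log(d/\eta))$ time per row by Lemma~\ref{lem:eval}.
\end{proof}

\section{Exact Reduction from Affine to Non-affine Subspaces}
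The following identity is known for $k=0$~\cite{TBA}. For $k=d-1$ it is the classical formula for leverage in regression with an intercept. We show that it holds for every $k$.

\begin{lemma}\label{lem:affine}
Let $M=\sum_{q\in P}w(q)(q-\bar p)(q-\bar p)^T$. For every $p\in P$, with $a=\sqrt{w(p)}\,(p-\bar p)$,
\[
s_{\rm aff}(p)=\frac{w(p)}W+s_M(a).
\]
\end{lemma}
\begin{proof}
Affine $k$-subspaces $S$ correspond to pairs $Q\in\QQ$, $c\in\range(Q)$, through $\dist(x,S)=\norm{Q(x-\bar p)+c}$. Since $\sum_qw(q)(q-\bar p)=0$, the ratio in~\eqref{eq:sens} equals
\[
\frac{\norm{Qa+\sqrt{w(p)}\,c}^2}{t+W\norm c^2},\qquad\text{where }t=\tr(QM).
\]
Fix $Q$, and note that $\range(Q)\ne\{0\}$. If $t=0$, then $Qa=0$, and the ratio is $w(p)/W$ for every $c\ne0$. If $t>0$, then Cauchy--Schwarz gives
\[
\norm{Qa+\sqrt{w(p)}\,c}^2\le\Big(\frac{\norm{Qa}^2}t+\frac{w(p)}W\Big)\big(t+W\norm c^2\big).
\]
When $Qa\neq0$, equality holds for $c=\frac{t\sqrt{w(p)}}{W\norm{Qa}^2}\,Qa$. When $Qa=0$, the ratio tends to $w(p)/W$ as $\norm c\to\infty$. So the supremum over $c$ is $a^TQa/t+w(p)/W$. Taking the supremum over $Q$ proves the lemma.
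\end{proof}

\section{Sensitivity of Affine $k$-subspaces}
We state the main result for both families together. Let $\chi=1$ and $s=s_{\rm aff}$ for affine $k$-subspaces, and let $\chi=0$ and $s=s_{\rm lin}$ for non-affine ones. Let $A$ have rows
\[
a_i=\sqrt{w(p_i)}\,(p_i-\chi\bar p),
\]
and let $\lambda_j,v_j,\Delta$ refer to $M=A^TA$.

\begin{alg}[$\textsc{All-Sensitivities}(P,w,k,\chi,\eps)$; see Theorem~\ref{thm:main}]\label{alg:main}\ \\
\textbf{Input:} A weighted set $(P,w)$, $k\in\{0,\dots,d-1\}$, $\chi\in\{0,1\}$ and $\eps\in(0,1)$.\\
\textbf{Output:} A $(1+\eps)$-approximation of $s(p_i)$ for every $i$.
\begin{enumerate}[1.]
\item Compute $z_1,\dots,z_n$ in one of two ways.

\emph{Deterministic version.} Compute the thin SVD of $A$. If $\Delta=0$, set $z_i:=a_i^TM^+a_i$. Otherwise set $z_i:=\textsc{Evaluate}(h,b,\Delta,\eps)$, with $h,b$ as in~\eqref{eq:data} for $a=a_i$.

\emph{Randomized version.} Call $\textsc{Sparse-Sensitivities}(A,k,\eps)$, keeping the centering as a separate rank-one term.
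\item Return $\tilde s(p_i):=\chi w(p_i)/W+z_i$ for every $i$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:main}
Let $(P,w)$ be a weighted set of $n$ points in $\R^d$ with $\nnz$ non-zero coordinates in total. Let $k\in\{0,\dots,d-1\}$, $\chi\in\{0,1\}$ and $\eps\in(0,1)$.
\begin{enumerate}[(i)]
\item The deterministic version of Algorithm~\ref{alg:main} satisfies
\[
s(p)\le\tilde s(p)\le(1+\eps)s(p)\qquad\text{for every }p\in P.
\]
It uses one thin SVD of an $n\times d$ matrix and $O(nd\log^2(2/\eps)+n\log^3(2/\eps))$ further operations.
\item With probability at least $0.9$, the randomized version satisfies the same inequalities for all the points. Its running time is
\[
O\Big(\Big(\frac{\nnz+n}{\eps^2}+\frac{d(k+1)^3}{\eps^4}\Big)\log^2\frac{2nd}\eps\Big).
\]
\item If $\Delta=0$, then $s(p_i)=\chi w(p_i)/W+a_i^TM^+a_i$. If $\Delta>0$, let $\rho=\lambda_{k+1}/\Delta$ and
\[
\hat s(p_i)=\frac{\chi w(p_i)}W+\sum_{j\le k}\frac{\ip{a_i}{v_j}^2}{\Delta+\lambda_j-\lambda_{k+1}}+\frac1\Delta\sum_{j>k}\ip{a_i}{v_j}^2 .
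\]
Then $s(p)\le\hat s(p)\le\big(1+\frac{\rho}{(1+\sqrt\rho)^2}\big)s(p)\le\frac54s(p)$ for every $p\in P$. The constant $5/4$ cannot be lowered, already for $\chi=0$, $d=3$ and $k=1$.
\item We have $\sum_{p\in P}s(p)\le k+1+\chi$. For every $k<d$ and both values of $\chi$, some input attains equality.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:affine} for $\chi=1$, and by definition for $\chi=0$,
\[
s(p_i)=\chi w(p_i)/W+s_M(a_i).
\]
Adding the same non-negative number to a value and to its approximation preserves a multiplicative guarantee.

\textbf{Claims (i) and (ii).} The thin SVD gives all the numbers $\ip{a_i}{v_j}$ in $O(nd)$ time; they vanish when $\lambda_j=0$. So (i) follows from Lemmas~\ref{lem:mult} and~\ref{lem:eval}. Claim (ii) is Lemma~\ref{lem:sparse}, with the rows of $A_0$ equal to $\sqrt{w(p_i)}\,p_i$.

\textbf{Claim (iii).} The formula for $\Delta=0$ and the inequalities follow from Lemmas~\ref{lem:mult} and~\ref{lem:closed}. For sharpness, let $k=1$, $M=\diag(2,1,\delta)$ with $\delta\in(0,1)$, and $a=\sqrt c\,(\sqrt3,0,1)$. Choose $c>0$ so small that $M-aa^T\succeq0$. Then $a$ is a row of a matrix whose Gram matrix is $M$. The ratio $\hat s/s$ for this row does not depend on $c$. As $\delta\to0$, it tends to $\hat\sigma/\sigma$ for $\Delta=1$, $h=(1,0,-1)$ and $b=(3,0,1)$. Here $\hat\sigma=5/2$. The matrix $\diag(h)-\frac12uu^T$ with $u=(\sqrt3,0,1)$ has eigenvalues $0,0,-2$, so $\Phi(h,b/2)=1$. By~\eqref{eq:root}, $\sigma\le2$, and the ratio is at least $5/4$.

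\textbf{Claim (iv).} If $\Delta=0$, the total is $\chi+\operatorname{rank}M\le\chi+k$. Otherwise, $\sum_i\ip{a_i}{v_j}^2=\lambda_j$ and $\Delta\ge\lambda_{k+1}$ give
\[
\sum_ps(p)\le\sum_p\hat s(p)=\chi+1+\sum_{j\le k}\frac{\lambda_j}{\lambda_j+\Delta-\lambda_{k+1}}\le\chi+1+k .
\]
For equality, take $P=\{e_1,\dots,e_{k+1}\}$, and add the origin when $\chi=1$. For each point, some subspace of the family contains all the other points and misses this one. Hence every sensitivity is $1$.
\end{proof}

Since $s(p)\le1$, Claim (i) implies the additive guarantee of~\cite[Theorem~5.1]{MSF}. The failure probability in Claim (ii) drops to $\delta$ if we take coordinate-wise medians of $O(\log(1/\delta))$ independent runs.

\section{Conclusions and open problems}
For every $k$, the sensitivities of $k$-SVD and $k$-PCA can be computed to high relative precision at essentially the cost of one SVD, and to a factor $1+\eps$ in input-sparsity time. The spectrum alone determines their sum up to a factor $5/4$. Our analysis assumes exact arithmetic. We have not studied floating-point behavior or run experiments.

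A high-precision algorithm is unlikely to exist when distances are raised to a power $z\ge1$ other than $2$. Let $\mathrm{OPT}_z$ be the optimal cost over non-affine $k$-subspaces. Embed $P$ in $\R^{d+1}$ and add the point $e_{d+1}$ with weight $1$. Every $k$-subspace is at distance at most $1$ from this point and costs at least $\mathrm{OPT}_z$ on $P$. An optimal subspace of $\R^d$ attains both bounds. So the new point has sensitivity $1/(1+\mathrm{OPT}_z)$, and computing $\mathrm{OPT}_z$ is NP-hard for $z\ne2$ (see~\cite{WY} and the references there). A related hardness result for $k$-means appears in~\cite{PSS}.

We leave open the best approximation factor for $z\ne2$ that is achievable in polynomial time, and whether the factor $\eps^{-2}$ in front of $\nnz$ can be reduced for $z=2$.

\end{document}
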